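# Local and Global Decoding: A Short Proof of the Divergence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ and top-$\pi$ decoding discard part of a language model's probability mass. What remains can be renormalised locally, after each prefix, or globally, over whole strings. Gareev et al. (2024) showed that the worst-case KL divergence between the two results, in either direction, is linear in the maximum string length. In this paper, we give a short proof of their lower and upper bounds. For the lower bound, we take a model with independent symbols and make it stop early after one prefix. Estimating that one string's probability settles both directions, for both algorithms and every non-degenerate hyperparameter. For the upper bound, we add the two divergences, which cancels the global normalisation constant.

## 1 Introduction

Popular **decoding algorithms**, such as top-$k$ (Fan et al., 2018) and top-$\pi$ (Holtzman et al., 2020), remove unlikely symbols before sampling. They then apply **local normalisation**, rescaling each next-symbol distribution separately. The alternative, **global normalisation**, rescales all surviving strings by one constant, and so preserves their relative probabilities.

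How far apart can the two results be? For strings of length at most $T$, Gareev et al. (2024, Thms. 1 and 2) show that both Kullback–Leibler (KL) divergences can be $\Omega(T)$, and they give an explicit linear upper bound. Their argument has seven lemmas. The lower bound uses a separate model for each direction. The forward direction requires closed forms for a normalisation constant and an arithmetico-geometric sum, followed by a limit, and it is written out for top-$k$ only. The upper bound unrolls a recursion over context-specific constants.

This paper proves both theorems without those computations. We build one model in which a single string receives almost all of the global probability and almost none of the local probability. Both lower bounds then follow from the log-sum inequality, the only outside result we use. The upper bound follows from one identity.

## 2 Language Modelling

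Let $\Sigma$ be a finite alphabet of subwords, and let $\overline\Sigma=\Sigma\cup\{\mathrm{eos}\}$, where $\mathrm{eos}\notin\Sigma$ ends a string. A **language model** is a distribution on $\Sigma^*$ specified by conditionals on $\overline\Sigma$:

$$p_\theta(\mathbf w)=\prod_{t=1}^{|\mathbf w|+1}p_\theta(w_t\mid \mathbf w_{<t}),\qquad w_{|\mathbf w|+1}=\mathrm{eos}. \tag{1}$$

**Definition 1.** A language model is **$T$-maxlength** if it emits eos with probability one after every positive-probability prefix of length $T$. We write $\mathcal V_T$ for the set of these models over $\Sigma$.

Throughout, $T\ge1$ and logarithms are in base 2.

## 3 Decoding Algorithms

We now recall the two ways of decoding, in the notation of Gareev et al. (2024), and then state the bounds.

### 3.1 Local Decoding

Given a context $\mathbf w_{<t}$, list $\overline\Sigma$ by decreasing conditional probability, breaking ties in any fixed order. Both algorithms keep an initial segment $\mathcal D(\mathbf w_{<t})$ of this list.

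**Definition 2.** **Top-$k$** keeps the first $k$ symbols, where $1\le k\le|\overline\Sigma|$.

**Definition 3.** **Top-$\pi$** keeps the shortest initial segment with probability at least $\pi$, where $0<\pi\le1$.

The **pruned weights** and the **local normalisation constant** are

$$\widehat p_u(w\mid\mathbf w_{<t})=p_\theta(w\mid\mathbf w_{<t})\,\mathbb 1\{w\in\mathcal D(\mathbf w_{<t})\},\qquad c_\alpha(\mathbf w_{<t})=\sum_{w\in\overline\Sigma}\widehat p_u(w\mid\mathbf w_{<t}). \tag{2}$$

Set $p_{\min}=k/|\overline\Sigma|$ for top-$k$ and $p_{\min}=\pi$ for top-$\pi$. Then

$$p_{\min}\le c_\alpha(\mathbf w_{<t})\le1. \tag{3}$$

For top-$\pi$ this holds by definition. For top-$k$ it holds because the $k$ largest probabilities average at least $1/|\overline\Sigma|$.

**Local decoding** samples from

$$p_\alpha(\mathbf w)=\prod_{t=1}^{|\mathbf w|+1}\frac{\widehat p_u(w_t\mid\mathbf w_{<t})}{c_\alpha(\mathbf w_{<t})}. \tag{4}$$

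### 3.2 Global Decoding

**Global decoding** multiplies the pruned weights first and normalises once:

$$\widehat p_u(\mathbf w)=\prod_{t=1}^{|\mathbf w|+1}\widehat p_u(w_t\mid\mathbf w_{<t}),\qquad c_\gamma=\sum_{\mathbf w\in\Sigma^*}\widehat p_u(\mathbf w),\qquad p_\gamma(\mathbf w)=\frac{\widehat p_u(\mathbf w)}{c_\gamma}. \tag{5}$$

A string **survives** if $\widehat p_u(\mathbf w)>0$. For a model in $\mathcal V_T$, the surviving strings form a finite set, which is the support of both $p_\alpha$ and $p_\gamma$.

### 3.3 Local vs. Global Decoding

We begin with the lower bound.

**Theorem 1.** *Let $|\Sigma|\ge2$, and use top-$k$ or top-$\pi$ with $1/|\overline\Sigma|<p_{\min}<1$. There is a $\delta>0$ such that, for every $T$, some $p_\theta\in\mathcal V_T$ satisfies*

$$\min\big\{\mathrm{KL}(p_\gamma\,\|\,p_\alpha),\ \mathrm{KL}(p_\alpha\,\|\,p_\gamma)\big\}\ \ge\ \frac{\delta T-3}{2}. \tag{6}$$

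*In particular, the supremum of each divergence over $\mathcal V_T$ is in $\Omega(T)$.*

*Proof.* See App. B. ∎

This is Thm. 1 of Gareev et al. (2024), with one model serving both directions. Their statement leaves the conditions on $|\Sigma|$ and $p_{\min}$ implicit. These conditions cost no generality, as the conclusion is false whenever either one fails (App. D.1). We next turn to the upper bound.

**Theorem 2.** *For top-$k$ or top-$\pi$, and for every $p_\theta\in\mathcal V_T$,*

$$\mathrm{KL}(p_\gamma\,\|\,p_\alpha)+\mathrm{KL}(p_\alpha\,\|\,p_\gamma)\ \le\ T\log\frac1{p_{\min}}. \tag{7}$$

*Proof.* See App. C. ∎

Divergences are non-negative, so each one obeys this bound separately. That is Thm. 2 of Gareev et al. (2024).

**A Note on Prior Work.** The closest work is that of Gareev et al. (2024), whose proof is the only earlier one we know. Their reverse-KL example already sets one short string against many long strings that lose mass to pruning, and their forward-KL example already singles out a run of one repeated subword. We borrow both ideas. What we add is to end the short string at a small constant fraction of $T$, and to use the same conditional distribution everywhere else.

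The likelihood ratio in App. C also appears in their proofs. Kempton and Burrell (2025) study the product of local constants as a measure of distortion, and it serves as an importance weight in constrained generation (e.g., Lipkin et al., 2025). In that setting, Alpay and Senturk (2026, Prop. 4) bound a one-step KL by the log-ratio of the largest and smallest weights. The sum in Eq. (7) is the divergence of Jeffreys (1946), in which normalisation constants are well known to cancel. Lemma 1 is a standard step in Fano-type arguments.

## 4 Discussion: Why Does One String Suffice?

Suppose that pruning keeps $j\ge2$ subwords at every step, each with probability $s$, and discards the rest. Now let one string stop at length $m$, while all others run to length $T$.

Local decoding reaches this string only by making $m$ particular choices, which has probability $j^{-m}$. Global decoding instead compares its weight $s^m$ with the total weight of the long strings, which is at most $(js)^T$. Since $js<1$, the short string wins this comparison by an exponential factor when $m/T$ is a small enough constant. The two distributions then concentrate on disjoint sets. This property is symmetric, so the two divergences need no separate treatment.

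## 5 Conclusion

We gave short proofs that the worst-case divergence between local and global decoding is linear in the maximum length. One early stop gives both lower bounds, and one cancellation gives both upper bounds. Neither argument evaluates the global normalisation constant.

## Limitations

The lower bounds concern worst-case models, and do not predict the distortion of a trained one. We did not optimise $\delta$ in Thm. 1. App. D.2 determines the best leading constant for top-$k$, but we do not determine it for top-$\pi$.

## A A Useful Lemma

The **log-sum inequality** (Cover and Thomas, 2006, Thm. 2.7.1) states that, for finitely many positive numbers $a_i$ and $b_i$,

$$\sum_i a_i\log\frac{a_i}{b_i}\ \ge\ \Big(\sum_i a_i\Big)\log\frac{\sum_i a_i}{\sum_i b_i}.$$

**Lemma 1.** *Let $P$ and $Q$ be distributions with the same finite support, and let $A$ be a non-empty proper subset of it. Then*

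$$\mathrm{KL}(P\,\|\,Q)\ \ge\ P(A)\log\frac1{Q(A)}-1. \tag{8}$$

*Proof.* Write $x=P(A)$ and $y=Q(A)$. Applying the log-sum inequality on $A$ and on its complement gives

$$\mathrm{KL}(P\,\|\,Q)\ \ge\ x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ \ge\ x\log\frac1y-1.$$

The last step uses $1-y\le1$ and the fact that binary entropy is at most one bit. ∎

## B Proof of the Lower-bound (Thm. 1)

**The next-symbol distribution.** Let $d=|\Sigma|$, and fix $s$, independently of $T$, with

$$\max\Big\{\frac1{d+1},\ \frac{p_{\min}}d\Big\}<s<\min\Big\{\frac1d,\ p_{\min}\Big\}. \tag{9}$$

Such an $s$ exists: since $d\ge2$ and $\frac1{d+1}<p_{\min}<1$, each term on the left is smaller than each term on the right.

Let $q$ give probability $s$ to every subword and $1-ds$ to eos. As $0<1-ds<s$, eos is ranked last. Applied to $q$, either algorithm discards eos and keeps $j$ subwords, where $2\le j\le d$. For top-$k$, we have $j=k$, and $1<k<d+1$ by hypothesis. For top-$\pi$, we have $j=\lceil\pi/s\rceil$, and $s<\pi<ds$ by Eq. (9). In both cases, $s/2<js<1$.

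**The model.** Define $\delta\in(0,1)$ by $js=(s/2)^\delta$, and let $m=\lfloor\delta T\rfloor<T$. We may assume $m\ge1$, as otherwise the right side of Eq. (6) is negative. Let $a$ be a kept subword, and let $\mathbf v=a^m$. Define $p_\theta\in\mathcal V_T$ by

$$p_\theta(w\mid\mathbf w)=\begin{cases}\mathbb 1\{w=\mathrm{eos}\}&\text{if }\mathbf w=\mathbf v\text{ or }|\mathbf w|\ge T,\\ q(w)&\text{otherwise.}\end{cases} \tag{10}$$

**The estimate.** Local decoding produces $\mathbf v$ by picking $a$ out of $j$ equally likely subwords, $m$ times in a row. Hence

$$p_\alpha(\mathbf v)=j^{-m}\le2^{-m}. \tag{11}$$

Every other surviving string consists of exactly $T$ kept subwords. There are at most $j^T$ such strings, and each has weight $s^T$. Since $c_\gamma\ge\widehat p_u(\mathbf v)=s^m$,

$$1-p_\gamma(\mathbf v)\ \le\ \frac{(js)^T}{s^m}\ =\ \frac{(s/2)^{\delta T}}{s^m}\ \le\ 2^{-m}. \tag{12}$$

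Now apply Lemma 1 twice. For $(P,Q)=(p_\gamma,p_\alpha)$, take $A=\{\mathbf v\}$. For $(P,Q)=(p_\alpha,p_\gamma)$, take $A$ to be the set of all other surviving strings. In both cases, Eqs. (11) and (12) give $P(A)\ge1-2^{-m}\ge\frac12$ and $Q(A)\le2^{-m}$. Both divergences are therefore at least $\frac m2-1\ge\frac{\delta T-3}2$. ∎

## C Proof of the Upper-bound (Thm. 2)

For a surviving string $\mathbf w$, let $L(\mathbf w)=\sum_{t=1}^{|\mathbf w|+1}\log c_\alpha(\mathbf w_{<t})$. At most $T$ of these terms are non-zero, because after $T$ subwords eos is certain and no mass is pruned. By Eq. (3), $L$ therefore takes values in $[T\log p_{\min},\,0]$. Dividing Eq. (5) by Eq. (4) gives

$$\log\frac{p_\gamma(\mathbf w)}{p_\alpha(\mathbf w)}=L(\mathbf w)-\log c_\gamma. \tag{13}$$

The term $\log c_\gamma$ enters the two divergences with opposite signs, so

$$\mathrm{KL}(p_\gamma\,\|\,p_\alpha)+\mathrm{KL}(p_\alpha\,\|\,p_\gamma)=\mathbb E_{p_\gamma}[L]-\mathbb E_{p_\alpha}[L]\ \le\ T\log\frac1{p_{\min}}.\qquad ∎$$

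## D Sharpness of the Statements

The proofs above do not depend on this appendix.

### D.1 The Conditions in Thm. 1 Are Necessary

If $p_{\min}=1$, no mass is pruned, and $p_\alpha=p_\gamma=p_\theta$. If $p_{\min}\le1/|\overline\Sigma|$, one symbol is kept at each step, and $p_\alpha$ and $p_\gamma$ are the same point mass.

The only other excluded case is top-$\pi$ with $|\Sigma|=1$ and $\frac12<\pi<1$. Here the forward divergence is bounded independently of $T$. It is zero if only one string survives, so suppose that several do, and let $\mathbf v$ be the shortest. Local decoding reaches the prefix $\mathbf v$ with probability one. Both symbols are kept there, so both have probability below $\pi$, and thus $p_\alpha(\mathbf v)>1-\pi$. Every surviving $\mathbf w$ extends $\mathbf v$, so $L(\mathbf w)\le L(\mathbf v)$. By Eq. (13),

$$\mathrm{KL}(p_\gamma\,\|\,p_\alpha)\le\log\frac{p_\gamma(\mathbf v)}{p_\alpha(\mathbf v)}<\log\frac1{1-\pi}.$$

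### D.2 The Leading Constant for Top-$k$

If each direction may use its own model, Lemma 1 also shows that the constant in Thm. 2 is optimal for top-$k$. We use a variant of the reverse-KL example of Gareev et al. (2024), letting its first-step probability depend on $T$.

**Proposition 1.** *For top-$k$ with $2\le k\le|\Sigma|$, the supremum of each divergence over $\mathcal V_T$ is at least $(T-2)\log\frac1{p_{\min}}-\log T-1$.*

*Proof.* We may assume $Tp_{\min}^{T-1}<1$, as the bound is otherwise negative. In particular, $T\ge2$. For top-$k$, Eq. (9) reads $\frac1{d+1}<s<\frac1d$. Let $r=(ks)^{T-1}$, and take $s$ close enough to $\frac1{d+1}$ that $Tr<1$.

Consider the model that first emits eos with probability $x\in(0,1)$, and $a$ otherwise. It then follows $q$ from App. B, and stops at length $T$. No mass is pruned at the first step, so the empty string $\emptyset$ satisfies $p_\alpha(\emptyset)=x$ and $1-p_\gamma(\emptyset)\le r/x$.

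For $(P,Q)=(p_\gamma,p_\alpha)$, take $x=Tr$ and $A=\{\emptyset\}$. For $(P,Q)=(p_\alpha,p_\gamma)$, take $x=1/T$ and let $A$ be the set of all other surviving strings. In both cases $P(A)\ge1-1/T$ and $Q(A)\le Tr$, so Lemma 1 gives

$$\mathrm{KL}(P\,\|\,Q)\ \ge\ \Big(1-\frac1T\Big)\log\frac1{Tr}-1\ \ge\ (T-2)\log\frac1{ks}-\log T-1.$$

Letting $s$ decrease to $\frac1{d+1}$ sends $ks$ to $p_{\min}$. ∎
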